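# ON THE MINIMAX RISK OF WEIGHTED MEDIANS: A SHORT PROOF BY DUALITY

Claude

*Autonomous unpublished manuscript*

Fan and Hall (1994) determined the asymptotic minimax risk, under $L_1$-loss, of weighted least absolute deviation estimators of a regression function at a point, and showed that triangular weights attain it. We give a short and elementary proof of this theorem. One linearisation, valid for all weights, serves for both the lower and the upper bound. The optimisation over weights is then replaced by multiplication with a single bounded random variable, so that only one sum need be asymptotically normal. We also identify the exact tail condition that is implicit in the upper bound.

*Key words and phrases.* Duality, least absolute deviation, minimax risk, triangular kernel, weighted median.

## 1. Introduction.

Weighted medians are among the simplest robust smoothers. Their large-sample behaviour has been studied by Tsybakov (1986), Truong (1989) and Chaudhuri (1991), among others. The question of which weights are best, constants included, was answered by Fan and Hall (1994). Our purpose is to give a simpler proof of their answer.

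The corresponding question for weighted means suggests how to proceed. Suppose that $Y_i=g(x_i)+\varepsilon_i$ and that $g(0)$ is to be estimated, where $g$ belongs to

$$\mathcal G_a=\{g:\ |g(x)-g(0)|\le a|x|\ \text{ for all }x\},\qquad a>0.$$

Given a bandwidth $h$, put

$$k_i=(1-|x_i|/h)_+,\qquad g_*(x)=a\min(|x|,h).\tag{1.1}$$

Then $g_*\in\mathcal G_a$ and $g_*(x_i)=ah(1-k_i)$. If $\sum w_i=1$, the bias of $\sum w_iY_i$ at $g_*$ is $ah(1-\sum w_ik_i)$, and its variance is proportional to $\sum w_i^2$. By the Cauchy–Schwarz inequality, weights proportional to $k_i$ cannot be improved in both respects at once.

Now let $\widehat\Theta$ be the class of least absolute deviation (LAD) estimators, that is, of minimisers $\widehat\theta_w$ of

$$\sum_{i=1}^n w_i|Y_i-\theta|,\tag{1.2}$$

where the weights are nonnegative, not all zero, and do not depend on the $Y_i$. The main theorem of Fan and Hall, which consists of their Theorems 2.1 and 2.2, evaluates

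$$R_{\rm LAD}=\inf_{\widehat\theta\in\widehat\Theta}\ \sup_{g\in\mathcal G_a}E_g|\widehat\theta-g(0)|$$

asymptotically and shows that the weights $k_i$ are again optimal. The difficulty is that the competing weights are arbitrary. They need not concentrate near the origin, and $\widehat\theta_w$ need not be asymptotically normal.

The original proof, which is the only one known to us, meets this difficulty by studying the minimising weights. It uses two lemmas proved in a separate report [Fan and Hall (1992)], excludes two degenerate limits by subsequence arguments, and ends with a Lagrange multiplier calculation. Its upper bound is a separate argument based on a nonuniform Berry–Esseen theorem.

The proof below needs no information about the minimising weights. At $g_*$, every LAD estimator can be compared with a weighted average of certain variables, one for each observation. We exhibit a random variable $\psi$, with $|\psi|\le1$, whose inner product with each of these variables is nearly the same. That common value bounds the $L_1$-norm of all their weighted averages from below, and it is the minimax risk.

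Several ingredients are borrowed. The pairing of the kernel and the function in (1.1) comes from linear minimax theory; see Sacks and Ylvisaker (1978), Donoho and Liu (1991) and Donoho (1994). The passage to a weighted sum of signs is already in Fan and Hall, who use the function $a\min(|x|,c)$ with $c$ fixed. Our version of it adapts the monotonicity argument of Ghosh (1971) for the representation of Bahadur (1966). Testing against the sign of the optimal error is the classical way to certify a best $L_1$-approximation, and we evaluate the test by a leave-one-out calculation in the manner of Stein (1972). We also use Littlewood's (1930) fourth-moment proof of Khintchine's inequality, and exponential bounds as in Hoeffding (1963).

Section 2 states the results and Section 3 comments on the method. The proofs occupy Section 4.

## 2. Bounds for the risk of weighted medians.

We work in the setting of Fan and Hall. The design $x_1,x_2,\ldots$ is a realisation of independent copies of a random variable $X$, and it is held fixed. All assertions hold for almost every realisation. Near the origin, the distribution function of $X$ has a bounded derivative $d$, and

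$$d(x)\to d(0)>0\quad\text{as }x\to0.\tag{2.1}$$

The errors $\varepsilon_i$ are independent copies of a variable $\varepsilon$ with median zero, distribution function $F$ and bounded density $f$, and

$$f(x)\to f(0)>0\quad\text{as }x\to0.\tag{2.2}$$

When (1.2) has several minimisers, any measurable choice is allowed.

Write $Z$ for a standard normal variable and $\phi$ for its density. Let $u_0=0.657\ldots$ minimise $G(u)=u^{-1/3}E|Z+u|$ over $u>0$, and put

$$h=n^{-1/3}\{2a^2f(0)^2d(0)/3\}^{-1/3}u_0^{2/3},\tag{2.3}$$

$$\rho_n=n^{-1/3}a^{1/3}\{18f(0)^2d(0)\}^{-1/3}G(u_0).\tag{2.4}$$

From now on, $k_i$ and $g_*$ are defined by (1.1) with this $h$. The lower bound comes first.

**THEOREM 2.1.** *Under the above conditions,*

$$R_{\rm LAD}\ \ge\ \inf_{\widehat\theta\in\widehat\Theta}E_{g_*}|\widehat\theta-g_*(0)|\ \ge\ \{1+o(1)\}\rho_n.$$

The matching upper bound requires that the risk be finite. This turns out to mean that

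$$E|\varepsilon|^\gamma<\infty\quad\text{for some }\gamma>0.\tag{2.5}$$

**THEOREM 2.2.** *Let $\widehat\theta_0$ be the LAD estimator with weights $k_i$. Under the conditions of Theorem 2.1, if (2.5) holds then*

$$\sup_{g\in\mathcal G_a}E_g|\widehat\theta_0-g(0)|\le\{1+o(1)\}\rho_n.$$

*If (2.5) fails, then $R_{\rm LAD}=\infty$ for every $n$.*

Thus $R_{\rm LAD}\sim\rho_n$, and the triangular weights are asymptotically minimax, unless every LAD estimator has infinite maximum risk.

**REMARK 2.1.** Condition (2.5) is not listed in Theorem 2.2 of Fan and Hall, but it is implicit in the moment bound (4.15) of their proof. It cannot be omitted. For example, the density $f(x)=\{2(e+|x|)\log^2(e+|x|)\}^{-1}$ satisfies all the other conditions and violates (2.5). Theorem 2.2 above therefore establishes their upper bound in every case in which it is true. The role of this condition for unweighted quantiles is classical; see Bickel (1967).

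**REMARK 2.2.** The risk has a simpler form than (2.4). Put $p=P(|Z|\le u_0)$. We have $E|Z+u|=uP(|Z|\le u)+2\phi(u)$, with derivative $P(|Z|\le u)$. Hence $G'(u_0)=0$ gives

$$E|Z+u_0|=3u_0p,\qquad \phi(u_0)=u_0p.\tag{2.6}$$

By (2.3) and (2.4), $\rho_n=ah\,E|Z+u_0|/(3u_0)$. Therefore

$$\rho_n=p\,ah.\tag{2.7}$$

## 3. Discussion.

*Why no case analysis is needed.* Since $g_*$ is capped at $ah$ rather than at a constant, every observation has its median within $ah$ of $g_*(0)$. Weight placed far from the origin is then covered by the same expansion as weight placed near it. Large individual weights do no harm either. Khintchine's inequality absorbs their contribution to the remainder, and the duality bound is linear in the weights.

*Other classes of functions.* The lower bound uses only $g_*$, which is Lipschitz with constant $a$. Both bounds therefore remain valid if $\mathcal G_a$ is replaced by the class of all functions with that Lipschitz constant.

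*Other classes of estimators.* Theorems 2.3 and 2.4 of Fan and Hall bound the risk of unrestricted estimators, under a further condition on $f$. They are logically separate from the evaluation of $R_{\rm LAD}$, and we neither use nor reprove them.

## 4. Proofs.

Subtracting $g(0)$ from the data and from the estimator, we may suppose that $g(0)=0$. Weights are normalised so that $\sum w_i=1$, and $\|\cdot\|$ is the Euclidean norm. Put

$$b=ah,\qquad \sigma=\{2f(0)\}^{-1},\qquad \xi_i=\operatorname{sgn}\varepsilon_i,\qquad N=\sum_{i=1}^n k_i.$$

The $\xi_i$ are independent symmetric signs, and $\rho_n=pb$ by (2.7).

We first record what is needed of the design. For $j=1,2$, (2.1) gives $E(1-|X|/h)_+^j\sim2hd(0)/(j+1)$. By Hoeffding's inequality, a sum of $n$ independent $[0,1]$-valued variables differs from its mean by more than $\eta nh$ with probability at most $2\exp(-2\eta^2nh^2)$. This is summable in $n$ for each $\eta>0$. By the Borel–Cantelli lemma and (2.3), almost every design satisfies

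$$N\sim nhd(0),\qquad \|k\|^2/N\to2/3,\qquad b\|k\|\to2\sigma u_0.\tag{4.1}$$

Fix such a design and put $\kappa_i=k_i/\|k\|$. Then $\sum\kappa_i^2=1$ and $\max\kappa_i\to0$, so the central limit theorem gives

$$W\equiv\sum_{i=1}^n\kappa_i\xi_i\to Z\quad\text{in distribution}.\tag{4.2}$$

Next, let $S(t)=\sum w_i\operatorname{sgn}(Y_i-t)$. Since $-S(t)$ is a subgradient at $t$ of the convex function (1.2),

$$t<\widehat\theta_w\ \Rightarrow\ S(t)\ge0,\qquad t>\widehat\theta_w\ \Rightarrow\ S(t)\le0.\tag{4.3}$$

This is the only property of $\widehat\theta_w$ that we use. We shall compare $\widehat\theta_w$ with

$$L_w=\sum_{i=1}^n w_i\{g(x_i)+\sigma\xi_i\}.$$

**LEMMA 4.1.** *For each fixed $K>0$,*

$$E_g\big\{|\widehat\theta_w-L_w|\,I(|\widehat\theta_w|\le Kb)\big\}=o(b+\|w\|),$$

*uniformly in all $w$ and $g$ such that $|g(x_i)|\le b$ whenever $w_i>0$.*

PROOF. Let $r_i(y)=\sigma\{\operatorname{sgn}(\varepsilon_i+y)-\xi_i\}-y$. As $y\to0$, (2.2) gives

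$$Er_i(y)=\sigma\{1-2F(-y)\}-y=o(|y|),$$

$$\operatorname{var}r_i(y)\le4\sigma^2|F(-y)-F(0)|=O(|y|).$$

We have $\sigma S(t)=L_w-t+R(t)$, where $R(t)=\sum w_ir_i\{g(x_i)-t\}$. By independence,

$$E|R(t)|\le|ER(t)|+\{\operatorname{var}R(t)\}^{1/2}=o(b)+O(b^{1/2}\|w\|),\tag{4.4}$$

uniformly in $w$, $g$ and $|t|\le(K+1)b$.

Fix $0<\eta<1$, and let $T$ be the set of integer multiples of $\eta b$ of modulus at most $(K+1)b$. Its cardinality does not depend on $n$. If $|\widehat\theta_w|\le Kb$, there are points $s<\widehat\theta_w<t$ of $T$, each within $\eta b$ of $\widehat\theta_w$. By (4.3), $s-R(s)\le L_w\le t-R(t)$, and so

$$|\widehat\theta_w-L_w|\le\eta b+\sum_{v\in T}|R(v)|.$$

Take expectations over this event and apply (4.4). The lemma follows because $\eta$ is arbitrary. □

**LEMMA 4.2.** *If $g=g_*$, then $\inf_wE|L_w|\ge\{p+o(1)\}b$.*

PROOF. Fix $m>0$, and put

$$\chi(x)=\tanh(mx),\qquad\psi=\chi(u_0+W),$$

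$$A=E\chi(u_0+Z),\qquad B=E\chi'(u_0+Z).$$

By (4.2), $E\psi\to A$. The variable $U_i=u_0+W-\kappa_i\xi_i$ is independent of $\xi_i$, and $\chi'$ and $\chi''$ are bounded. Hence, uniformly in $i$,

$$\begin{aligned}E(\xi_i\psi)&=\tfrac12E\{\chi(U_i+\kappa_i)-\chi(U_i-\kappa_i)\}\\&=\kappa_i\{E\chi'(u_0+W)+O(\kappa_i)\}=\kappa_i\{B+o(1)\}.\end{aligned}$$

Now $g_*(x_i)=b(1-k_i)$, and $\sigma\kappa_i=\{1+o(1)\}bk_i/(2u_0)$ by (4.1). Thus, again uniformly in $i$,

$$E\big[\{g_*(x_i)+\sigma\xi_i\}\psi\big]=b\Big\{(1-k_i)A+k_i\frac{B}{2u_0}+o(1)\Big\}.$$

Multiply by $w_i$ and sum. Since $|\psi|\le1$ and $0\le k_i\le1$, we obtain, for all $w$ simultaneously,

$$E|L_w|\ge E(L_w\psi)\ge b\Big\{\min\Big(A,\frac B{2u_0}\Big)+o(1)\Big\}.$$

Finally, let $m\to\infty$. Then $A\to E\operatorname{sgn}(u_0+Z)=p$. Integration by parts and (2.6) give

$$B=E\{Z\chi(u_0+Z)\}\to E\{Z\operatorname{sgn}(u_0+Z)\}=2\phi(u_0)=2u_0p.$$

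So both terms in the minimum tend to $p$. □

**PROOF OF THEOREM 2.1.** Take $g=g_*$, so that Lemma 4.1 applies to every $w$. Write $\mu=EL_w$ and $\tau=\sigma\|w\|$. Expanding the fourth power gives

$$EL_w^4\le\mu^4+6\mu^2\tau^2+3\tau^4\le3(EL_w^2)^2,$$

while Hölder's inequality gives $(EL_w^2)^3\le(E|L_w|)^2EL_w^4$. Hence

$$\sigma\|w\|\le(EL_w^2)^{1/2}\le3^{1/2}E|L_w|.\tag{4.5}$$

Since $p<1$, we need only consider weights for which $E|\widehat\theta_w|\le b$. Fix $K>3$. For these weights $P(|\widehat\theta_w|>Kb)\le1/K$. Use the Cauchy–Schwarz inequality on this event, and Lemma 4.1 on its complement, to get

$$E|L_w|\le E|\widehat\theta_w|+o(b+\|w\|)+(EL_w^2/K)^{1/2}.$$

By (4.5), uniformly in these weights,

$$E|\widehat\theta_w|\ge\{1-(3/K)^{1/2}-o(1)\}E|L_w|-o(b).$$

Apply Lemma 4.2, and let first $n$ and then $K$ tend to infinity. □

**PROOF OF THEOREM 2.2.** Take $w_i=k_i/N$, so that Lemma 4.1 applies to every $g\in\mathcal G_a$ with $g(0)=0$. We have $L_w=\mu+\sigma\|w\|W$, where $\mu=\sum w_ig(x_i)$. By (4.1),

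$$|\mu|\le b\sum w_i(1-k_i)=b(1-\|k\|^2/N)\sim\frac b3,\qquad\sigma\|w\|\sim\frac b{3u_0}.$$

As a function of $\mu$, $E|L_w|$ is even and convex, and hence nondecreasing in $|\mu|$. Also $E|u_0+W|\to E|u_0+Z|=3u_0p$, by (4.2), (2.6) and $EW^2=1$. Therefore

$$\sup_gE_g|L_w|\le\frac b{3u_0}\{E|u_0+W|+o(1)\}=\{p+o(1)\}b.$$

Since $\|w\|=O(b)$, Lemma 4.1 now gives, for each fixed $K$,

$$\sup_gE_g\big\{|\widehat\theta_0|\,I(|\widehat\theta_0|\le Kb)\big\}\le\{p+o(1)\}b.\tag{4.6}$$

It remains to bound the tail. Put $H(t)=4F(t)\{1-F(t)\}$. Under (2.5) there is a $c>0$ such that

$$H(t)\le(1+t^2)^{-c}\quad\text{for all }t.\tag{4.7}$$

Indeed, the ratio $-\log H(t)/\log(1+t^2)$ tends to $4f(0)^2$ as $t\to0$. Its lower limit as $|t|\to\infty$ is at least $\gamma/2$, because $H(t)\le4|t|^{-\gamma}E|\varepsilon|^\gamma$. In between it is bounded away from zero, because $H$ is bounded away from 1 outside each neighbourhood of the origin.

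Let $t>0$ and $q=1-F(t)<\frac12$. If $\widehat\theta_0>b+t$, then (4.3) shows that the observations with $Y_i\ge b+t$ carry at least half the weight. Hence $\sum k_iI(\varepsilon_i\ge t)\ge N/2$. As $0\le k_i\le1$, the inequalities of Markov and Jensen give, for $z\ge1$,

$$P_g(\widehat\theta_0>b+t)\le z^{-N/2}\prod_{i=1}^nEz^{k_iI(\varepsilon_i\ge t)}\le z^{-N/2}(1-q+qz)^N.$$

Taking $z=(1-q)/q$, or letting $z\to\infty$ if $q=0$, we obtain the bound $H(t)^{N/2}$. In the same way, $P_g(\widehat\theta_0<-b-t)\le H(-t)^{N/2}$. Once $cN\ge2$, (4.7) and Bernoulli's inequality yield

$$P_g(|\widehat\theta_0|>b+t)\le2(1+t^2)^{-cN/2}\le\frac4{cNt^2}.$$

By (4.1), $Nb^2$ has a positive limit. So for all large $n$ and all $v\ge2$ we have $P_g(|\widehat\theta_0|>vb)\le C/v^2$, where $C$ does not depend on $n$, $g$ or $v$. Integrating, we find that for $K\ge2$,

$$\sup_gE_g\big\{|\widehat\theta_0|\,I(|\widehat\theta_0|>Kb)\big\}\le2Cb/K.$$

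Add this to (4.6), and let first $n$ and then $K$ tend to infinity. This proves the upper bound.

For the last assertion, suppose that $R_{\rm LAD}<\infty$ for some $n$. Then, with $g\equiv0$, there is a $w$ for which $M=E|\widehat\theta_w|$ is finite. By (4.3), $\widehat\theta_w$ lies between the smallest and the largest $\varepsilon_i$. Hence, for $t>0$,

$$M/t\ge P(|\widehat\theta_w|>t)\ge P(\varepsilon>t)^n+P(\varepsilon<-t)^n\ge\{\tfrac12P(|\varepsilon|>t)\}^n.$$

Thus $P(|\varepsilon|>t)\le2(M/t)^{1/n}$, and (2.5) holds for any $0<\gamma<1/n$. □
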